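\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newcommand{\I}{^{\mathrm{I}}}
\newcommand{\II}{^{\mathrm{II}}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem*{thmA}{Theorem 1a}
\newtheorem*{thmB}{Theorem 1b}
\newtheorem*{thmC}{Theorem 2}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\title{A short proof of the game-theoretic theorem\\ on merging of opinions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We give a short, self-contained proof of Vovk's game-theoretic theorem
  on merging of opinions, for every $\alpha$-divergence with $\alpha\in(-1,1)$
  and every measurable space of observations.
  The proof rests on one explicit strategy, which bets on a bounded function
  of a rival's capital and starts afresh whenever that capital has doubled.
  Its analysis consists of the inequality between the arithmetic and geometric
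  means and a telescoping product. It also yields a finite-time lower bound
  on the strategy's capital in terms of the number of doublings
  and the cumulative divergence.
\end{abstract}

\section{Introduction}

Mathematical results saying that two good forecasters must come to agree
begin with \citet{BD}. For forecasts of the next observation, agreement is
naturally expressed as convergence of a series of Hellinger distances.
This condition appears in the criteria of absolute continuity due to
\citet{Kakutani}, for product measures, and to \citet{KLS}, for general ones.
Results about individual sequences came from the algorithmic theory of
randomness: see \citet{Dawid}, \citet{V87}, \citet{Fujiwara},
and, for recent developments, \citet{HWZ}.

\citet[Theorems 1a and 1b]{V09} turned the criterion into a statement about
a game in which two sceptics bet against two forecasters.
Leaving null events aside, it has two parts. If the divergences between the
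forecasts have an infinite sum, the sceptics can arrange for one of them to
become infinitely rich. If the sum is finite, the first sceptic can become
infinitely rich whenever the second does. Results of the first kind were
extended to other loss functions by \citet{DV};
for the general framework, see \citet{SV}.

The difficulty lies in the second part. Vovk's proof, which adapts
\citet[Theorem VII.6.4]{Shiryaev}, carries the second sceptic's bets over to
the first by means of the likelihood ratio, and so has to control that ratio.
To do this it truncates the log likelihood ratio, proves two calculus
inequalities, mixes countably many quadratic strategies to bound a
submartingale, and removes the truncation by a Borel--Cantelli--L\'evy lemma.
A further lemma converts unbounded capital into capital tending to infinity.
The algorithmic counterparts in \citet{V87} and \citet{Fujiwara} are deduced
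instead from a bound involving a divergence of order $\alpha<-1$.

The proof given here needs none of these steps, because the first sceptic
never uses the likelihood ratio to copy his rival. He bets on a bounded
function of the rival's capital, and a one-step inequality shows that the
divergence pays for the change of forecaster. When the two forecasts coincide,
the same strategy converts unbounded capital into capital tending to infinity,
which is the only auxiliary fact needed for the first part.

Several ingredients are borrowed. Lemma~\ref{lem:step} is an application of
the easy half of the variational formula for the $\alpha$-divergence
(see \citealt{BKP}, and \citealt{OH} for related changes of measure).
Securing a gain at each doubling is a variant of an argument that
\citet[Lemma 1]{V09} credits to Shen; see also \citet{Insuring}.
The infinite bets on null events and, up to normalization, the bets
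(\ref{eq:bets}) for the first part are those of \citet{V09}.
What we believe to be new is the strategy (\ref{eq:strategy})
and the resulting proof of the second part.

\section{Agreement and success of two forecasters}

Fix a measurable space $\Omega$; all subsets of $\Omega$ and functions on
$\Omega$ below are measurable, and $0\cdot\infty:=0$.
Each player in the following game sees all earlier moves.

\medskip
\noindent\textsc{Competitive testing protocol}

\noindent
The capitals start at $\K\I_0=\K\II_0=1$. At each step $n=1,2,\dots$:
\begin{enumerate}
\item Forecasters I and II choose probability measures
  $P\I_n$ and $P\II_n$ on $\Omega$.
\item Sceptic II chooses $f\II_n:\Omega\to[0,\infty]$
  with $\int f\II_n\dd P\II_n=1$.
\item Sceptic I chooses $f\I_n:\Omega\to[0,\infty]$
  with $\int f\I_n\dd P\I_n=1$.
\item Reality chooses $\omega_n\in\Omega$, and the capitals become
  $\K\I_n:=\K\I_{n-1}f\I_n(\omega_n)$ and
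  $\K\II_n:=\K\II_{n-1}f\II_n(\omega_n)$.
\end{enumerate}

Throughout, $\alpha\in(-1,1)$ and
\[
  a:=\frac{1-\alpha}{2},\qquad b:=\frac{1+\alpha}{2},
\]
so that $a,b>0$ and $a+b=1$. Given probability measures $P\I$ and $P\II$,
let $\beta\I$ and $\beta\II$ be finite nonnegative versions of their densities
with respect to $Q:=(P\I+P\II)/2$. Their \emph{$\alpha$-divergence} is
\[
  D^{(\alpha)}(P\I\parallel P\II)
  :=\frac{1}{ab}\left(1-\int(\beta\I)^a(\beta\II)^b\dd Q\right).
\]
It is nonnegative, since $(\beta\I)^a(\beta\II)^b\le a\beta\I+b\beta\II$,
and it vanishes when $P\I=P\II$. We write $\beta\I_n$, $\beta\II_n$, and $D_n$
for the densities and the divergence at step $n$. Forecaster II is
\emph{timid} on a play if $P\I_n\ll P\II_n$ for all $n$.

\begin{thmA}[\citealt{V09}]
  Let $\alpha\in(-1,1)$. In the competitive testing protocol:
  \begin{enumerate}
  \item There is a pair of strategies for the Sceptics under which
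    $\K\I_n\to\infty$ or $\K\II_n\to\infty$
    on every play with $\sum_n D_n=\infty$.
  \item There is a strategy for Sceptic I under which $\K\I_n\to\infty$
    on every play where $\sum_n D_n<\infty$, $\sup_n\K\II_n=\infty$,
    and Forecaster II is timid.
  \end{enumerate}
\end{thmA}

The general version dispenses with timidity. In the \emph{modified protocol},
after the Forecasters' moves and before the Sceptics', Reality names an
\emph{exceptional pair}: sets $E\I_n$ and $E\II_n$ such that
$P\I_n(E\I_n)=P\II_n(E\II_n)=0$ and such that $P\I_n$ and $P\II_n$ have the
same null subsets of $\Omega\setminus(E\I_n\cup E\II_n)$.
Agreement now means that
\begin{equation}\label{eq:agree}
  \sum_{n=1}^{\infty}D_n<\infty
  \quad\text{and}\quad
  \omega_n\notin E\I_n\cup E\II_n\text{ for all }n.
\end{equation}

\begin{thmB}[\citealt{V09}]
  Let $\alpha\in(-1,1)$. In the modified protocol:
  \begin{enumerate}
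  \item There is a pair of strategies for the Sceptics under which
    $\K\I_n\to\infty$ or $\K\II_n\to\infty$
    on every play where \eqref{eq:agree} fails.
  \item There is a strategy for Sceptic I under which $\K\I_n\to\infty$
    on every play where \eqref{eq:agree} holds and $\sup_n\K\II_n=\infty$.
  \end{enumerate}
\end{thmB}

\begin{remark}
  In Vovk's formulation, becoming infinitely rich may be read with either
  $\lim$ or $\limsup$. The statements above cover both readings, since they
  assume only unbounded capital and conclude that capital tends to infinity.
  His Theorem 1a also assumes timidity in Part 1, where we shall not need it.
\end{remark}

\section{A non-asymptotic bound}

We measure Sceptic II's success by counting how often he doubles his capital.
Put $x_0:=1$ and, for $n\ge1$,
\[
  y_n:=x_{n-1}f\II_n(\omega_n),
  \qquad
  x_n:=\begin{cases} y_n&\text{if }y_n<2\\ 1&\text{if }y_n\ge2.\end{cases}
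\]
Call $n$ a \emph{doubling step} if $y_n\ge2$, and let $J_N$ be the number of
doubling steps $n\le N$. As long as all $f\II_n(\omega_n)$ are finite,
induction gives
\begin{equation}\label{eq:doublings}
  \K\II_N=x_N\prod_{\text{doubling steps }n\le N}y_n,
  \qquad 0\le x_N<2.
\end{equation}
The function
\[
  \phi(x):=2-(1+x)^{-b/a},\qquad x\in[0,\infty],
\]
increases strictly from $\phi(0)=1$ to $\phi(\infty)=2$.
Set $\lambda:=\phi(2)/\phi(1)>1$.
(For $\alpha=0$, the Hellinger case, $\phi(x)=(1+2x)/(1+x)$ and $\lambda=10/9$.)

\begin{thmC}
  Let $\alpha\in(-1,1)$, and consider the competitive testing protocol with
  the constraint on Sceptic II relaxed to $\int f\II_n\dd P\II_n\le1$.
  The strategy
  \begin{equation}\label{eq:strategy}
    f\I_n:=\frac{\phi(x_{n-1}f\II_n)}{\int\phi(x_{n-1}f\II_n)\dd P\I_n}
  \end{equation}
  for Sceptic I makes strictly positive moves and ensures, for all $N$,
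  \begin{equation}\label{eq:bound}
    \K\I_N\ge\frac12\,\lambda^{J_N}\exp\left(-b\sum_{n=1}^N D_n\right).
  \end{equation}
  In particular, $\K\I_N\to\infty$ if $\sum_n D_n<\infty$,
  $\sup_n\K\II_n=\infty$, and all $f\II_n(\omega_n)$ are finite.
\end{thmC}

The proof needs only a bound on the denominator in (\ref{eq:strategy}).

\begin{lemma}\label{lem:step}
  Let $P\I,P\II$ be probability measures on $\Omega$ and
  $D:=D^{(\alpha)}(P\I\parallel P\II)$. If $g:\Omega\to[0,\infty]$ satisfies
  $\int g\dd P\II\le x<\infty$, then
  \[
    \int\phi(g)\dd P\I\le\phi(x)\,e^{bD}.
  \]
\end{lemma}

\begin{proof}
  Put $h:=(1+g)/(1+x)$, so that $h>0$ and $\int h\dd P\II\le1$.
  Where $h$ is finite, the inequality between the means gives
  \[
    (\beta\I)^a(\beta\II)^b
    =\bigl(\beta\I h^{-b/a}\bigr)^a\bigl(\beta\II h\bigr)^b
    \le a\,\beta\I h^{-b/a}+b\,\beta\II h.
  \]
  Where $h$ is infinite, the left-hand side vanishes $Q$-almost everywhere.
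  Integration gives $1-abD\le a\int h^{-b/a}\dd P\I+b$, that is,
  $\int h^{-b/a}\dd P\I\ge1-bD$. Hence
  \[
    \int\phi(g)\dd P\I
    \le 2-(1+x)^{-b/a}(1-bD)
    \le\phi(x)+bD
    \le\phi(x)\,e^{bD},
  \]
  the last step using $\phi(x)\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem 2]
  Since $1\le\phi\le2$, the move (\ref{eq:strategy}) is legal and positive.
  Lemma~\ref{lem:step} with $g=x_{n-1}f\II_n$ and $x=x_{n-1}$ gives
  \[
    f\I_n(\omega_n)\ge\frac{\phi(y_n)}{\phi(x_{n-1})}\,e^{-bD_n}.
  \]
  At a doubling step $\phi(y_n)\ge\phi(2)=\lambda\phi(x_n)$, and at any other
  step $\phi(y_n)=\phi(x_n)$. The product over $n\le N$ therefore telescopes:
  \[
    \K\I_N\ge\frac{\phi(x_N)}{\phi(x_0)}\,\lambda^{J_N}
    \exp\left(-b\sum_{n=1}^N D_n\right).
  \]
  As $\phi(x_N)/\phi(x_0)\ge1/2$, this proves (\ref{eq:bound}).
  Finally, if all $f\II_n(\omega_n)$ are finite and $\K\II_n$ is unbounded,
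  then $J_N\to\infty$ by (\ref{eq:doublings}).
\end{proof}

\section{Proof of Theorems 1a and 1b}

We prove the two theorems together, writing $E\I_n=E\II_n=\emptyset$ in the
case of Theorem 1a. A Sceptic who follows (\ref{eq:strategy}) may also
\emph{cover} a set $Z_n$ that is null for his Forecaster, by raising his move
to $\infty$ on $Z_n$. The move remains legal and his capital does not decrease.
Because all his moves are positive, his capital is infinite from step $n$
onwards if $\omega_n\in Z_n$.

\subsection{Proof of Part 2}

Sceptic I follows (\ref{eq:strategy}) and covers
\[
  Z_n:=\{f\II_n=\infty\}\setminus(E\I_n\cup E\II_n)
\]
whenever this set is $P\I_n$-null. Consider a play satisfying the hypotheses of
Part~2. Each $Z_n$ is $P\II_n$-null, and hence $P\I_n$-null: by timidity in
Theorem 1a, and by the definition of an exceptional pair in Theorem 1b.
If $f\II_n(\omega_n)=\infty$ for some $n$, then $\omega_n\in Z_n$
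and we are done. Otherwise $\K\I_N\to\infty$ by Theorem 2. \qed

\subsection{Proof of Part 1}

Define
\begin{equation}\label{eq:bets}
  g\I_n:=e^{abD_n}\left(\frac{\beta\II_n}{\beta\I_n}\right)^{b},
  \qquad
  g\II_n:=e^{abD_n}\left(\frac{\beta\I_n}{\beta\II_n}\right)^{a},
\end{equation}
each function being set to $0$ where its denominator vanishes.
These functions are finite, and
\[
  \int g\I_n\dd P\I_n=\int g\II_n\dd P\II_n=e^{abD_n}(1-abD_n)\le1.
\]
Sceptic I follows (\ref{eq:strategy}) in an imaginary game with the same
observations, in which both Forecasters choose $P\I_n$ and his rival chooses
$g\I_n$. All divergences in that game are zero, so by Theorem 2 his capital
tends to infinity if $G\I_N:=\prod_{n\le N}g\I_n(\omega_n)$ is unbounded.
He also covers $E\I_n\cup\{\beta\I_n=0\}$. Sceptic II does the same with
$P\II_n$, $g\II_n$, $G\II_N:=\prod_{n\le N}g\II_n(\omega_n)$,
and $E\II_n\cup\{\beta\II_n=0\}$.

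Consider a play on which (\ref{eq:agree}) fails. If some $\omega_n$ lies in a
covered set, we are done. Otherwise $\sum_n D_n=\infty$ and both densities are
positive at every $\omega_n$, so that
\[
  \bigl(G\I_N\bigr)^a\bigl(G\II_N\bigr)^b
  =\exp\left(ab\sum_{n=1}^N D_n\right)\to\infty.
\]
One of the sequences $G\I_N$, $G\II_N$ is therefore unbounded,
and the corresponding Sceptic's capital tends to infinity. \qed

\section{The rate of growth of Sceptic I's capital}

This section is not needed for the proof. \citet[end of Sect.~4]{V09} asks
whether Part 2 has a quantitative form, bounding Sceptic I's growth in terms of
Sceptic II's growth and the cumulative divergence. Inequality (\ref{eq:bound})
is such a form when Sceptic II's growth is measured by $J_N$.
If $f\II_n(\omega_n)\le B$ for all $n\le N$, where $1\le B<\infty$,
then (\ref{eq:doublings}) gives $\K\II_N\le2(2B)^{J_N}$, and so
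\[
  \K\I_N\ge\frac12\left(\frac{\K\II_N}{2}\right)^{\ln\lambda/\ln(2B)}
  \exp\left(-b\sum_{n=1}^N D_n\right).
\]
The strategy does not depend on $B$.

Without a restriction on the jumps, a large value of $\K\II_N$ together with a
bounded cumulative divergence does not allow Sceptic I to make $\K\I_N$ large.
Take $\Omega=\{0,1\}$, $P\I_1\{1\}=1/2$, and $P\II_1\{1\}=\epsilon\in(0,1)$.
Let Sceptic II stake everything on $1$, and let $\omega_1=1$. At all later
steps let both Forecasters choose the point mass at $1$ and Reality choose $1$.
Forecaster II is timid, and for all $N\ge1$ we have $\K\II_N=1/\epsilon$ and
$\sum_{n\le N}D_n\le1/(ab)$. Yet $\K\I_N\le2$ however Sceptic I plays.

\end{document}
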